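# A Short Proof of Corrected Bias and Variance Formulas for Sharpened Periodograms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of a corrected form of Yao and Lee's theorem on the bias and variance of the smoothed sharpened periodogram. We use their independent exponential model, a spectrum with bounded fourth derivative, a compactly supported symmetric density of bounded variation as kernel, and bandwidths with $h\to0$ and $nh\to\infty$. The proof needs one Taylor expansion and one Riemann sum inequality. Counterexamples show that the published variance constant is wrong and that the published bias formula needs side conditions. The qualitative conclusion stands: full sharpening gives bias $O(h^4)$ and variance $O\{1/(nh)\}$.**

***Index Terms*—Bias reduction, data sharpening, equivalent kernel, periodogram smoothing, twicing.**

## I. Introduction

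In this note, we revisit the main theorem of Yao and Lee [9, Theorem 1]. Their spectrum estimator smooths the periodogram, adds a fraction $\alpha$ of the residuals to the periodogram, and smooths the result. The theorem gives its bias to order $h^4$ and its variance to order $1/(nh)$. The proof in [9] follows the two passes in turn. It analyzes the first smoother, substitutes an expansion with a random remainder into the second, and then expands the spectrum and two of its derivatives again.

The construction comes from data sharpening in regression [4]. For $\alpha=1$ it is Tukey's twicing [8], which Stuetzle and Mittal [7] related to a single pass with the kernel $2K-K*K$. Iterated versions for regression are studied in [5] and [6]. The shortest bias calculations known to us use the moments of $2K-K*K$, as in [1, Proposition 2], or powers of a residual operator, as in [3]. These two calculations work with integrals, and so leave out the effect of the frequency grid, which can itself be of order $h^4$.

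We borrow from this literature the idea of merging the two passes and taking moments, and apply it to the exact discrete weights. The cancellation in the bias then becomes an identity for a sum of two independent random variables. There is no first-stage expansion and no random remainder. The variance is a finite sum, evaluated by an elementary inequality. No result from the cited papers is assumed.

The published theorem is false as printed, so it cannot be proved verbatim. We prove a corrected version, for all $\alpha\in[0,1]$ and all Fourier frequencies, under weaker assumptions than those of [9]. There are three corrections, each supported by a counterexample.

1. Away from the frequencies $0$ and $\pi$, the variance constant is $\pi\|(1+\alpha)K-\alpha K*K\|^2$, in place of $(1+\alpha)^2\|K\|^2$. Near them there is one more term.
2. The $h^2$ term of the bias contains the second moment of the discrete weights. That of $K$ may be substituted if, for instance, $\alpha=1$ or $nh^3\to\infty$.
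3. The bias remainder is $o(h^4)$ at a fixed frequency, and uniformly so if the fourth derivative of the spectrum is continuous. In general it is only $O(h^4)$.

Section II sets up the model, and Section III writes the estimator as one filter. The results appear in Section IV and the counterexamples in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. Background

Let $f$ be the spectral density of a real stationary series observed at $2n$ time points, regarded as an even, $2\pi$-periodic function on $\mathbb R$. Put $\omega_j=\pi j/n$, $f_j=f(\omega_j)$ and $f_j^{(r)}=f^{(r)}(\omega_j)$. Following [9], we model the periodogram ordinates by

$$I_j=f_j\epsilon_j,\qquad \epsilon_{-j}=\epsilon_j=\epsilon_{j+2n},\tag{1}$$

with $\epsilon_0,\dots,\epsilon_n$ independent and standard exponential. The ordinate $I_n$ is used but not modeled in [9], and we treat it like the others. All results below concern model (1).

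Let $K$ be a symmetric probability density vanishing outside $[-M,M]$, and let $h>0$ be a nonrandom bandwidth. In units of $h$, the spacing of the frequencies is

$$\delta=\frac{\pi}{nh}.$$

The ordinary smoothed periodogram is

$$\hat f_j=\sum_k W_kI_{j+k},\qquad W_k=\frac{K(k\delta)}{\sum_lK(l\delta)},\tag{2}$$

where sums run over all integers. We take $n$ so large that the denominator is positive and $4Mh<\pi$. The finite sums in [9] then contain all nonzero terms, so the definitions agree. We write $\mu_r(K)=\int u^rK(u)\,du$, $\sigma_K^2=\mu_2(K)$ and $\|K\|^2=\int K^2(u)\,du$. The symbol $*$ denotes convolution of functions or of sequences.

## III. Sharpening as a Single Filter

For $0\le\alpha\le1$, the estimator of [9] is

$$\tilde f_{j,\alpha}=\sum_kW_k\{(1+\alpha)I_{j+k}-\alpha\hat f_{j+k}\},\qquad j=0,\dots,n-1.\tag{3}$$

Substituting (2) gives

$$\tilde f_{j,\alpha}=\sum_kL_kI_{j+k},\qquad L=(1+\alpha)W-\alpha\,W*W.\tag{4}$$

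The continuous counterpart of $L$ is

$$K_\alpha=(1+\alpha)K-\alpha\,K*K.$$

Both $L_k$ and $K_\alpha(k\delta)$ vanish when $|k|\delta>2M$.

Let $U$ and $V$ be independent random variables, each equal to $k\delta$ with probability $W_k$, and put $m_r=E(U^r)$. Since $U+V$ equals $k\delta$ with probability $(W*W)_k$, every function $g$ satisfies

$$\sum_kL_k\,g(k\delta)=(1+\alpha)E\,g(U)-\alpha E\,g(U+V).\tag{5}$$

## IV. Theoretical Properties

We work under the following assumptions:

- A1) $f$ has a bounded fourth derivative;
- A2) $K$ is a symmetric probability density of bounded variation that vanishes outside $[-M,M]$;
- A3) $h\to0$ and $nh\to\infty$ as $n\to\infty$.

These follow from the assumptions of [9], which also require a bounded derivative of $K$ on $[-M,M]$ and $\liminf nh^2>0$. The formulas asserted there are

$$\mathrm{Bias}(\tilde f_{j,\alpha})=\frac12(1-\alpha)\sigma_K^2f_j^{(2)}h^2+\frac14\Big\{\frac16(1-\alpha)\mu_4(K)-\alpha\sigma_K^4\Big\}f_j^{(4)}h^4+o(h^4),\tag{6}$$

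$$\mathrm{Var}(\tilde f_{j,\alpha})=(1+\alpha)^2\frac{\|K\|^2f_j^2}{nh}+o\Big(\frac1{nh}\Big).\tag{7}$$

Before correcting them, we compare the discrete weights with their continuous counterparts.

*Lemma 1:* Assume A2) and A3). Then, uniformly in $k$ and $\alpha\in[0,1]$,

$$m_r=\mu_r(K)+O(\delta)\quad(r=2,4),\qquad L_k=\delta K_\alpha(k\delta)+O(\delta^2).\tag{8}$$

Let $d_j=\min(\omega_j,\pi-\omega_j)$ be the distance from $\omega_j$ to the nearer end of $[0,\pi]$.

*Theorem 1:* Assume (1) and A1)–A3). Then, uniformly in $0\le j\le n-1$ and $\alpha\in[0,1]$,

$$\mathrm{Bias}(\tilde f_{j,\alpha})=\frac12(1-\alpha)m_2f_j^{(2)}h^2+\frac14\Big\{\frac16(1-\alpha)\mu_4(K)-\alpha\sigma_K^4\Big\}f_j^{(4)}h^4+e_{j,\alpha},\tag{9}$$

$$\mathrm{Var}(\tilde f_{j,\alpha})=\frac{\pi f_j^2}{nh}\Big\{\|K_\alpha\|^2+(K_\alpha*K_\alpha)\Big(\frac{2d_j}h\Big)\Big\}+O\Big(\frac1n+\frac1{n^2h^2}\Big),\tag{10}$$

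with $e_{j,\alpha}=O(h^4)$. Moreover, $e_{j,\alpha}=o(h^4)$ in each of the following cases:

- F1) $\omega_j$ is held fixed, with $n$ running through the values for which it is a Fourier frequency;
- F2) $f^{(4)}$ is continuous, and then the convergence is uniform in $j$.

The error in (10) is $o\{1/(nh)\}$. The second term in braces vanishes when $d_j\ge2Mh$. At $j=0$ it equals the first, which gives the doubling familiar from ordinary smoothed periodograms [2, Sec. 10.4].

At a fixed frequency where $f>0$, sharpening therefore multiplies the asymptotic variance by $\|K_\alpha\|^2/\|K\|^2$. Because $\|K*K\|\le\|K\|$, the triangle inequality places this factor between $1$ and $(1+2\alpha)^2$. For $\alpha=1$, (9) gives bias $O(h^4)$ uniformly in $j$.

The last result determines when the published bias formula holds under F1) or F2).

*Corollary 1:* Assume (1), A1)–A3), and either F1) or F2). Then (6) holds if and only if

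$$(1-\alpha)(m_2-\sigma_K^2)f_j^{(2)}=o(h^2).\tag{11}$$

Each of the following conditions is sufficient:

- a) $\alpha=1$;
- b) $nh^3\to\infty$;
- c) $K$ is twice continuously differentiable on $\mathbb R$, and $\liminf nh^2>0$;
- d) $K$ is continuous on $\mathbb R$ and twice continuously differentiable on $[-M,M]$, and $nh^2\to\infty$.

Condition b) covers the usual bandwidth orders $n^{-1/5}$ and $n^{-1/9}$.

## V. Counterexamples

In all three examples, the spectrum, kernel and bandwidths are taken to satisfy the assumptions of [9].

*Example 1 (variance constant):* Let $f\equiv1$ and $\omega_j=\pi/2$. By (10), $nh\,\mathrm{Var}(\tilde f_{j,\alpha})\to\pi\|K_\alpha\|^2$. The difference

$$\pi\|K_\alpha\|^2-(1+\alpha)^2\|K\|^2$$

is a polynomial in $\alpha$ of degree at most two, whose value at $\alpha=-1$ is $\pi\|K*K\|^2>0$. Hence, for every kernel, (7) fails for all but at most two values of $\alpha$. The same argument applies if (7) is multiplied by $\pi$ or by any other constant.

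The discrepancy has two sources. A factor $\pi$ is missing from the value of $\sum_kW_k^2$ in [9, Eq. (11)]. In addition, the random remainder in [9, Eq. (12)] is dropped from the variance, although it contributes at order $1/(nh)$.

*Example 2 (grid effect):* Take the kernel $K(u)=\frac34(1-u^2)$ on $[-1,1]$, for which $\sigma_K^2=1/5$. Let $n=N^2$ and $h=\pi/N$ for integers $N\to\infty$, so that $\delta=1/N$ and $nh^2=\pi^2$. The identities

$$\sum_{|k|\le N}\Big(1-\frac{k^2}{N^2}\Big)=\frac{4N^2-1}{3N},\qquad \sum_{|k|\le N}k^2\Big(1-\frac{k^2}{N^2}\Big)=\frac{(N^2-1)(4N^2-1)}{15N}$$

give $m_2=(1-N^{-2})/5=\sigma_K^2-h^2/(5\pi^2)$. Now let $f(\omega)=2+\cos\omega$ and $j=0$. By (9), the bias exceeds the explicit terms of (6) by

$$\frac{(1-\alpha)h^4}{10\pi^2}+o(h^4).$$

Thus (6) fails for every $\alpha<1$.

*Example 3 (moving frequency):* Choose $f$ positive, even, periodic and smooth outside $2\pi\mathbb Z$, with $f(0)=1$ and

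$$f(\omega)=1+\omega^8\cos(2\pi^2/\omega)$$

for small $\omega\ne0$. Since $f^{(r)}(\omega)=O(|\omega|^{8-2r})$ for $r=1,2,3$, the first four derivatives exist and vanish at $0$. For small $\omega\neq0$,

$$f^{(4)}(\omega)=(2\pi^2)^4\cos(2\pi^2/\omega)+O(|\omega|).$$

Hence A1) holds, and $f_1^{(4)}\to(2\pi^2)^4$. For $j=1$ and $\alpha=1$, formula (6) predicts a bias of exact order $h^4$. However, $f=1+O(h^8)$ on the whole smoothing window, so the bias is $O(h^8)$ by (5). The requirement that F1) or F2) hold therefore cannot simply be removed.

## VI. Concluding Remarks

Treating the sharpened estimator as one discrete filter reduces its bias to the moments of $U+V$, and its variance to a Riemann sum. This proves the corrected theorem without the condition $\liminf nh^2>0$, and it covers frequencies near $0$ and $\pi$ in the same step. The proof uses only that $\epsilon_0,\dots,\epsilon_n$ are uncorrelated with mean and variance one. Data-driven choices of $(h,\alpha)$, including the risk estimator of [9, Theorem 2], are not considered here.

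## Appendix: Proofs

*Proof of Lemma 1:* If $g$ has compact support and finite total variation $\mathrm{TV}(g)$, we have the classical bound

$$\Big|\delta\sum_kg(k\delta)-\int g(u)\,du\Big|\le\delta\,\mathrm{TV}(g).\tag{12}$$

To see this, bound $|g(k\delta)-g(u)|$ on $[k\delta,(k+1)\delta]$ by the variation of $g$ on that cell, integrate, and sum over $k$.

If $A$ is even, compactly supported and of bounded variation, then $u\mapsto A(u)A(u+x)$ has variation at most $2\sup|A|\,\mathrm{TV}(A)$. Hence (12) gives, uniformly in $x$,

$$\delta\sum_kA(k\delta)A(k\delta+x)=(A*A)(x)+O(\delta).\tag{13}$$

Now $W_k=\delta K(k\delta)/c$, where $c=\delta\sum_lK(l\delta)=1+O(\delta)$ by (12). Taking $g(u)=u^rK(u)$ in (12) proves the claim about $m_r$. Also $W_k=\delta K(k\delta)+O(\delta^2)$, and (13) with $A=K$ gives $(W*W)_k=\delta(K*K)(k\delta)+O(\delta^2)$. These two estimates prove the claim about $L_k$. ∎

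*Proof of Theorem 1:* We begin with the bias. The odd moments of $U$ and $U+V$ vanish by symmetry, while

$$E(U+V)^2=2m_2,\qquad E(U+V)^4=2m_4+6m_2^2.$$

For $g(u)=1,u,u^2,u^3,u^4$, the values of (5) are therefore

$$1,\qquad0,\qquad(1-\alpha)m_2,\qquad0,\qquad(1-\alpha)m_4-6\alpha m_2^2.$$

By (1) and (4), $E\tilde f_{j,\alpha}$ is the value of (5) for $g(u)=f(\omega_j+hu)$. Replace this $g$ by its Taylor polynomial of degree four at $u=0$, and let $\rho_j$ be the largest absolute error on $|u|\le2M$. This changes (5) by at most $(1+2\alpha)\rho_j\le3\rho_j$, so

$$\mathrm{Bias}(\tilde f_{j,\alpha})=\frac{(1-\alpha)m_2}2f_j^{(2)}h^2+\frac{(1-\alpha)m_4-6\alpha m_2^2}{24}f_j^{(4)}h^4+O(\rho_j).$$

Applying (8) to the $h^4$ term gives (9), with $e_{j,\alpha}=O(\rho_j+\delta h^4)$.

In Lagrange's form, the Taylor error is $(hu)^4\{f^{(4)}(\xi)-f_j^{(4)}\}/24$ with $|\xi-\omega_j|\le2Mh$. Thus $\rho_j=O(h^4)$ uniformly under A1). Under F2), $f^{(4)}$ is uniformly continuous, so $\rho_j=o(h^4)$ uniformly. Under F1), Peano's form of the remainder gives $\rho_j=o(h^4)$.

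For the variance, write $\tilde f_{j,\alpha}=\sum_ka_k\epsilon_{j+k}$ with $a_k=L_kf_{j+k}$. Only the $O(1/\delta)$ indices with $|k|\delta\le2M$ contribute, and they satisfy $|k|<n/2$. Since $f$ is bounded and Lipschitz, (8) gives

$$a_k=\delta f_jK_\alpha(k\delta)+O(\delta^2+\delta h).$$

Put $p=j$ if $j\le n/2$, and $p=j-n$ otherwise, so that $|p|\le n/2$ and $|p|\delta=d_j/h$. By (1), for $|k|,|l|<n/2$ the variables $\epsilon_{j+k}$ and $\epsilon_{j+l}$ coincide if $l=k$ or $l=-k-2p$, and are independent otherwise. The two cases overlap only at $k=-p$. Consequently,

$$\begin{aligned}
\mathrm{Var}(\tilde f_{j,\alpha})&=\sum_ka_k(a_k+a_{-k-2p})-a_{-p}^2\\
&=\delta^2f_j^2\sum_kK_\alpha(k\delta)\{K_\alpha(k\delta)+K_\alpha(k\delta+2p\delta)\}+O(\delta^2+\delta h).
\end{aligned}$$

As $K*K$ is an average of translates of $K$, we have $\sup|K_\alpha|\le3\sup K$ and $\mathrm{TV}(K_\alpha)\le3\,\mathrm{TV}(K)$. Applying (13) with $A=K_\alpha$, at $x=0$ and at $x=2p\delta$, yields (10). ∎

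*Proof of Corollary 1:* Comparing (6) with (9) gives criterion (11). Case a) is immediate. Since $f^{(2)}$ is bounded, in the other cases it suffices to show that $m_2-\sigma_K^2=o(h^2)$. In case b) this follows from (8), because $\delta=o(h^2)$.

For c) and d), let $g(u)$ be $K(u)$ or $u^2K(u)$. The sum $\delta\sum_kg(k\delta)$ is the trapezoidal rule for $\int g$, and $m_2$ is the ratio of the two sums. On a cell where $g$ is twice continuously differentiable, the error of the rule is $\delta^3g''(\xi)/12$ for some $\xi$ in the cell.

In case c), these errors add up to $\delta^2\{\int g''+o(1)\}/12=o(\delta^2)$, and $\delta=O(h)$. In case d), they add up to $O(\delta^2)$. The at most two cells with $\pm M$ in their interior contribute another $O(\delta^2)$, since $g$ is Lipschitz, and here $\delta=o(h)$. In both cases the total error is $o(h^2)$, as required. ∎
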